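\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}[section]
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}

\title{A staircase of minimax rates in nonparametric multivariate regression with circular responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional mean direction of a circular response is estimated from a covariate whose density is bounded above and below on a cube of $\mathbb R^d$. The sine and cosine regression functions have H\"older smoothness $\beta>1$. The mean resultant length $\ell$ may vanish, subject to ${\rm P}[\ell(\X)\le t]\le Mt^\alpha$, with $0<\alpha<2$ and $M$ large enough. The order of the minimax cosine risk over an interior cube is determined, logarithms included, in every case except $d=3$, $\beta>6$, $3/4<\alpha<1$. It is attained by the local polynomial type estimators of Meil\'an-Vila et al. For $d\ge4$ the rate is $n^{-\alpha\beta/(2\beta+d)}$. In lower dimensions $\alpha$ must first be rounded up to an explicit finite union of intervals and points, so that the exponent can have plateaus and jumps. For $d=2$ the isolated points are the exponents of singularities in the plane, such as $5/6$ for the cusp.
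\end{abstract}

\section{Introduction}

Wind directions, ocean currents and animal headings are circular variables, and both their mean direction and their concentration may change with covariates. The mean direction is undefined where the conditional mean resultant length $\ell$ is zero. With two or more covariates, such points cannot always be avoided. If the mean direction makes a full turn along a closed curve, as it does around an eddy, and the conditional moments are continuous, then $\ell$ vanishes inside the curve. It is therefore natural to ask how well a circular regression function can be recovered over a region where $\ell$ may have zeros.

Parametric models for circular responses go back to \citet{FL} and \citet{PML}. \citet{DPT} proposed to smooth the sine and the cosine of the response and to combine the two fits through the atan2 function. \citet{MV} extended this construction to $\mathbb R^d$-valued covariates and to local polynomials of higher degree, and obtained the pointwise rate $n^{-4/(d+4)}$ under two derivatives. For one covariate, \citet{NPR} gave an adaptive estimator and a pointwise minimax lower bound. All these nonparametric results concern a point where $\ell>0$. The asymptotic variance in \citet{MV} contains the factor $\ell^{-2}$, which is not integrable near a zero when $d=2$. Their expansions then give no bound for an integrated error such as the one reported in their simulations.

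In the present work, the zeros are controlled by the condition ${\rm P}[\ell(\X)\le t]\le Mt^\alpha$, borrowed from classification \citep{MT}. Let $\delta_n=n^{-\beta/(2\beta+d)}$, where $\beta>1$ is the smoothness of the sine and cosine components. The plug-in argument of \citet{AT} bounds the integrated cosine risk by a multiple of $\delta_n^\alpha$ when $\alpha<2$. In classification, those authors proved a matching lower bound for $\alpha\beta\le d$. They also observed, as did \citet{HKM}, that a large $\alpha$ restricts how a smooth function can reach the critical level.

It is shown here that $\delta_n^\alpha$ is not always the right order. Away from the boundary of the design, and for $M$ large enough, the minimax rate is $\delta_n^{\alpha^*}(\log n)^\nu$, where $\nu\in\{0,1,2\}$ and $\alpha^*$ is the smallest element of an explicit set $\cS_d$ that is not below $\alpha$. The only case left open is $d=3$, $\beta>6$, $3/4<\alpha<1$. The set $\cS_d$ has gaps for $d\le 2$, and for $d=3$ when $\beta>2$, but not for $d\ge4$. For instance, when $d=\beta=2$, the rate is $n^{-\alpha/3}$ for $\alpha\le3/2$, and then it jumps from $n^{-1/2}$ to $n^{-2/3}\log n$. The estimators of \citet{MV} attain all these rates with a bandwidth that does not depend on $\alpha$.

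The gaps come from the theory of singularities. For an analytic function of two variables, \citet{Var} showed that the growth of sublevel sets is read from a Newton polygon in adapted coordinates; see \citet{IM} for smooth functions and \citet{Kuw} for the corresponding thresholds of complex plane curves. \citet{Kar} proved that such estimates are uniform under analytic perturbations, and related stability results are due to \citet{PSS} and \citet{Gre}. A minimax bound requires uniformity over a H\"older ball, and there stability can fail. The main technical step below establishes it throughout the gaps of $\cS_2$. The proof follows Karpushkin's scheme of rescaling and induction, with weights truncated according to the smoothness.

Section \ref{sec:model} sets out the model and the assumptions. In Section \ref{sec:bounds} the risk is bounded above and below in terms of the sublevel sets of $\ell$. Section \ref{sec:gaps} describes these sublevel sets, and Section \ref{sec:rates} gives the minimax rates. Section \ref{sec:ex} contains the least favourable functions and some particular cases. Proofs are collected in the Appendix.

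\section{The regression model with vanishing resultant length}\label{sec:model}

The data are $n$ independent copies $(\X_i,\Theta_i)$ of a pair $(\X,\Theta)$, where $\X$ has density $f$ on $D=[-2,2]^d$ and $\Theta$ is an angle. With $m_1(\x)={\rm E}[\sin\Theta\mid\X=\x]$ and $m_2(\x)={\rm E}[\cos\Theta\mid\X=\x]$, write
\[
g(\x)=m_2(\x)+\ii\, m_1(\x)=\ell(\x)e^{\ii m(\x)},\qquad \ell(\x)\ge0 .
\]
The target is the circular regression function $m=\mbox{atan2}(m_1,m_2)$. The law of the error $\Theta-m(\X)$ is allowed to depend on $\X$. This is needed for $\ell$ to be nonconstant, as it is in the bias formulas of \citet{MV}. Their estimator is
\begin{equation}\label{est}
\hat m_{\mathbf H}(\x;p)=\mbox{atan2}[\hat m_{1,\mathbf H}(\x;p),\hat m_{2,\mathbf H}(\x;p)],
\end{equation}
where $\hat m_{j,\mathbf H}(\cdot\,;p)$ is the local polynomial estimator of $m_j$ of degree $p$, with kernel $K$ and bandwidth matrix $\mathbf H$. It is set to $0$ where it is undefined.

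Fix $\beta>1$ and $0<\alpha<2$, and let $p=\lceil\beta\rceil-1$. The norm $\|g\|_\beta$ of the space $C^\beta$ is the maximum of the supremum norms of the derivatives of order at most $p$ and of the $(\beta-p)$-H\"older seminorms of those of order $p$. Four assumptions are used.

\begin{enumerate}
\item[(A1)] The density $f$ is fixed, bounded, and bounded away from zero on $D$.
\item[(A2)] $\|g\|_\beta\le L$ on $D$.
\item[(A3)] ${\rm P}[\ell(\X)\le t]\le Mt^\alpha$ for all $t>0$.
\item[(A4)] $K$ is nonnegative, bounded, supported in the unit ball, and bounded away from zero near the origin. Moreover, $\mathbf H=h\mathbf I_d$ with $h=n^{-1/(2\beta+d)}$.
\end{enumerate}

By (A3), $m$ is defined almost everywhere. For a measurable set $E\subseteq D$, let
\[
{\rm R}_n(\hat m;E)=\sup\ {\rm E}\int_E\{1-\cos[\hat m(\x)-m(\x)]\}f(\x)\,d\x,\qquad
\mathcal R_n(E)=\inf_{\hat m}{\rm R}_n(\hat m;E).
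\]
The supremum runs over the conditional laws of $\Theta$ that satisfy (A2) and (A3), and the infimum over all estimators. The main case is the interior cube $D_0=[-1,1]^d$.

Below, $c$ and $C$ are positive constants that do not depend on $n$, and $\asymp$ means that a ratio stays between two such constants. The Lebesgue measure of $\{\x\in E:|g(\x)|\le t\}$ is denoted by $V_g(t;E)$. Finally, $\delta_n=n^{-\beta/(2\beta+d)}$ and
\begin{equation}\label{J}
J_n(g;E)=\int_E\min\Big\{1,\frac{\delta_n^2}{|g(\x)|^2}\Big\}d\x=2\delta_n^2\int_{\delta_n}^\infty t^{-3}V_g(t;E)\,dt .
\end{equation}

\section{Minimax properties of kernel-type estimators}

\subsection{Upper and lower bounds}\label{sec:bounds}

Two preliminary results reduce the statistical problem to the study of (\ref{J}).

\begin{prop}\label{up}
Under {\rm(A1)--(A4)}, ${\rm R}_n(\hat m_{\mathbf H}(\cdot\,;p);E)\le C\sup_g J_n(g;E)$, where $g$ ranges over the functions allowed by {\rm(A2)} and {\rm(A3)}.
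\end{prop}

\begin{prop}\label{low}
Assume {\rm(A1)} and let $L,C_0>0$. There are $c,M_0>0$ with the following property. If $M\ge M_0$ and $g:D\to\mathbb C$, possibly depending on $n$, satisfies
\[
\|g\|_\beta\le C_0\qquad\mbox{and}\qquad V_g(t;D)\le C_0t^\alpha\quad\mbox{for all }t\ge\delta_n,
\]
then $\mathcal R_n(E)\ge cJ_n(g;E)$.
\end{prop}

Inserting (A3) in (\ref{J}) gives the upper bound $C\delta_n^\alpha$. It is sharp if some smooth function can respect (A3) at all levels above $\delta_n$ and saturate it at level $\delta_n$. For some values of $\alpha$, no such function exists.

\subsection{Gaps in the margin exponent}\label{sec:gaps}

Let $\cT$ be the set of sums $w_1+w_2$, where $w_1,w_2>0$ and the line $\{(a,b):aw_1+bw_2=1\}$ contains two points with nonnegative integer coordinates, one with $a>b$ and one with $a<b$. For example, $(2,0)$ and $(0,3)$ give $5/6\in\cT$. With $k$ ranging over the positive integers, define
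\begin{align*}
\cS_1&=(0,1/\beta]\cup\{1/k:k\ge1\}\cup\{2\},\\
\cS_2&=\cT\cup\bigcup_{k\ge1}\Big[\frac1k,\frac1k+\frac1\beta\Big],\\
\cS_3&=(0,3/2]\cup\{1+\lambda:\lambda\in\cS_2,\ \lambda\le1\},\\
\cS_d&=(0,2]\quad\mbox{for }d\ge4,
\end{align*}
and put
\[
\alpha^*=\min\{\lambda\in\cS_d:\lambda\ge\alpha\}.
\]

\begin{rem}\label{rem:S}
Each $\cS_d$ is closed in $(0,2]$ and is a finite union of intervals and points. Indeed, the intervals in $\cS_2$ overlap for large $k$. For an element of $\cT$, assume by symmetry that $w_2\le w_1$. The lattice point with $a>b$ gives
\begin{equation}\label{line}
w_1+w_2=\frac1a+\Big(1-\frac ba\Big)w_2,
\end{equation}
which lies in $[1/a,1/a+1/\beta]$ if $w_2\le1/\beta$. If $w_2>1/\beta$, both lattice points satisfy $a+b<\beta$, which leaves finitely many lines.

If $w_1+w_2>1$, both lattice points lie on the axes, so $w_1+w_2=1+1/k$ for some $k$. Hence $\cS_2\cap(1,2]=\{1+\lambda:\lambda\in\cS_1,\ \lambda\le1\}$.
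\end{rem}

The next result states that, inside a gap, (A3) implies a stronger condition of the same kind, uniformly over the H\"older ball.

\begin{theorem}\label{th:gap}
Assume {\rm(A1)}, and let $d\le3$, $\beta>1$ and $\alpha\in(0,2)\setminus\cS_d$. There is $C$ such that every $g$ satisfying {\rm(A2)} and {\rm(A3)} has $V_g(t;D_0)\le C\omega(t)$ for all $t>0$, where
\begin{equation}\label{omega}
\omega(t)=\begin{cases}t^{\alpha^*}\log(e+1/t)&\mbox{if $d=2$ and $1/\alpha^*$ is an integer, or if $d=3$ and $\alpha^*=2$},\\ t^{\alpha^*}&\mbox{otherwise.}\end{cases}
\end{equation}
If $d=1$ and $\alpha>1$, then moreover $\ell\ge1/C$ on $D_0$.
\end{theorem}

\subsection{Minimax rates}\label{sec:rates}

The power of the logarithm in the rate is
\[
\nu=\begin{cases}1&\mbox{if $d=2$, $\alpha\notin\cS_2$ and $\alpha^*\in\{2,1,\frac12,\frac13,\dots\}$},\\
2&\mbox{if $d=3$ and $\alpha^*=2$},\\
0&\mbox{otherwise.}\end{cases}
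\]

\begin{theorem}\label{th:main}
Let $d\ge1$, $\beta>1$, $0<\alpha<2$ and $L>0$. If $d=3$ and $\beta>6$, suppose that $\alpha\notin(3/4,1)$. Under {\rm(A1)--(A4)}, for every sufficiently large $M$,
\[
\mathcal R_n(D_0)\asymp{\rm R}_n(\hat m_{\mathbf H}(\cdot\,;p);D_0)\asymp n^{-\alpha^*\beta/(2\beta+d)}(\log n)^\nu\qquad\mbox{as }n\to\infty.
\]
\end{theorem}

\begin{rem}
In the excluded case the rate is not identified, but estimator (\ref{est}) is still optimal in a weaker sense. By Propositions \ref{up} and \ref{low}, its maximal risk is at most a constant times the minimax risk of the class with a larger value of $M$.
\end{rem}

The restriction to an interior region matters. When the corners of the design are included, the gaps close.

\begin{theorem}\label{th:bd}
Let $d\ge2$, $\beta>1$, $0<\alpha<2$ and $L>0$. Under {\rm(A1)--(A4)}, for every sufficiently large $M$,
\[
\mathcal R_n(D)\asymp{\rm R}_n(\hat m_{\mathbf H}(\cdot\,;p);D)\asymp n^{-\alpha\beta/(2\beta+d)}\qquad\mbox{as }n\to\infty.
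\]
\end{theorem}

\begin{rem}
Local polynomial fits have a bias of the same order at the boundary as in the interior. Nevertheless, for $d\in\{2,3\}$ and $\alpha\notin\cS_d$, the boundary costs a power of $n$ in minimax risk.
\end{rem}

\section{Examples}\label{sec:ex}

Say that $\lambda$ is \emph{attained} in dimension $d$ if there is $C$ such that, for each $\delta\in(0,1]$, some $g:D\to\mathbb C$ satisfies
\begin{equation}\label{att}
\|g\|_\beta\le C,\qquad V_g(t;D)\le Ct^\lambda\ \mbox{ for }t\ge\delta,\qquad V_g(C\delta;D_0)\ge\delta^\lambda/C .
\end{equation}
The least favourable functions are assembled from four families.

\begin{prop}\label{ex}
The following real-valued functions satisfy (\ref{att}), with a suitable $r=r(\delta)$.
\begin{enumerate}
\item[{\rm(i)}] $x_1^k$, for $\lambda=1/k$.
\item[{\rm(ii)}] $(|x_1|-r)_+^\beta$, for $0<\lambda\le1/\beta$.
\item[{\rm(iii)}] $x_1^ax_2^b+x_1^{a'}x_2^{b'}$, for $\lambda\in\cT\cap(0,1)$, where $(a,b)$ and $(a',b')$ are lattice points that define $\lambda$.
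\item[{\rm(iv)}] $(x_1^2+\dots+x_q^2-r^2)^k$, for $3\le q\le d$ and $1/k\le\lambda\le q/(2k)$.
\end{enumerate}
Every $\lambda\in\cS_d\cap(0,2)$ is attained in dimension $d$, except possibly when $d=3$, $\beta>6$ and $3/4<\lambda<1$.
\end{prop}

Family (ii) uses the finite smoothness and produces the intervals of $\cS_1$ and $\cS_2$. Family (iv) is a simple form of the example by which \citet{Var} showed that stability fails in three variables. At high levels its zero set looks like a point, and at low levels like a hypersurface. This lets it interpolate between two exponents, and with $q=4$ it fills every gap.

Table \ref{tab} lists the sets for the local linear, quadratic and cubic estimators. For example, take $d=2$ and $\beta=4$. The interior minimax rate is $n^{-3/10}$ at $\alpha=3/4$. It is $n^{-1/3}$ for all $\alpha\in(3/4,5/6]$, where the cusp $x_1^2+x_2^3$ is least favourable. It is $n^{-2/5}\log n$ for all $\alpha\in(5/6,1)$, where the crossing $x_1x_2$ takes over.

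\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cclll}
\hline
$p$&$\beta$&$\cS_1$&$\cS_2$&$\cS_3$\\ \hline
1&2&$(0,\frac12]\cup\{1,2\}$&$(0,\frac32]\cup\{2\}$&$(0,2]$\\
2&3&$(0,\frac13]\cup\{\frac12,1,2\}$&$(0,\frac56]\cup[1,\frac43]\cup\{\frac32,2\}$&$(0,\frac{11}6]\cup\{2\}$\\
3&4&$(0,\frac14]\cup\{\frac13,\frac12,1,2\}$&$(0,\frac34]\cup\{\frac56\}\cup[1,\frac54]\cup\{\frac43,\frac32,2\}$&$(0,\frac74]\cup\{\frac{11}6,2\}$\\ \hline
\end{tabular}
\caption{The sets to which $\alpha$ is rounded up in Theorem \ref{th:main}.}\label{tab}
\end{table}

\section*{Discussion}

Over the classes covered by Theorem \ref{th:main}, smoothing the sine and the cosine separately is optimal up to a constant. The usual rate $\delta_n^2$ is lost whenever $d\ge2$ and $\alpha<2$. The size of the loss depends on which degenerate zeros are compatible with the margin condition.

The case $d=3$, $\beta>6$, $3/4<\alpha<1$ is not settled here. In that range the gradient of $g$ may vanish at a zero, so the reduction to two variables used in the Appendix is not available. The smoothness $\beta$ has also been taken as known. Whether a cross-validation bandwidth attains the same rates is a separate question.

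\section*{Appendix. Proofs}

Propositions \ref{up} and \ref{low} are proved first. The proof of Theorem \ref{th:gap} follows, through four lemmas. Proposition \ref{ex} and Theorems \ref{th:main} and \ref{th:bd} come last.

\begin{proof}[Proof of Proposition \ref{up}]
Fix $\x\in D$. Let $\mathbf u_i=(\X_i-\x)/h$, and let $\mathbf v(\mathbf u)$ be the vector of monomials of degree at most $p$. The matrix $(nh^d)^{-1}\sum_iK(\mathbf u_i)\mathbf v(\mathbf u_i)\mathbf v(\mathbf u_i)^T$ has an expectation whose smallest eigenvalue is bounded below uniformly in $\x$, because $(D-\x)/h$ contains an orthant of the unit ball. By Bernstein's inequality, outside an event of probability $Ce^{-cnh^d}\le C\delta_n^2$, the matrix has smallest eigenvalue at least $c$ and at most $Cnh^d$ design points lie within distance $h$ of $\x$.

For such designs, $\hat g=\hat m_{2,\mathbf H}(\x;p)+\ii\,\hat m_{1,\mathbf H}(\x;p)$ equals $\sum_iW_ie^{\ii\Theta_i}$, with weights that reproduce polynomials of degree $p$, vanish when $\|\mathbf u_i\|>1$, and satisfy $|W_i|\le C/(nh^d)$. Its conditional mean squared error is therefore at most $C[h^{2\beta}+(nh^d)^{-1}]\le C\delta_n^2$. Since
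\[
1-\cos[\hat m_{\mathbf H}(\x;p)-m(\x)]\le2\min\{1,|\hat g-g(\x)|^2/\ell^2(\x)\}
\]
and $\ell\le1$, the expected loss at $\x$ is at most $C\min\{1,\delta_n^2/\ell^2(\x)\}$. It remains to integrate over $E$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{low}]
Write $h=n^{-1/(2\beta+d)}$ and $\delta=\delta_n=h^\beta$. Let $\varphi$ be smooth, with $0\le\varphi\le1$, equal to $1$ on $[-1/2,1/2]^d$ and supported in $(-1,1)^d$. Let $\zeta_{\mathbf l}$, $\mathbf l\in\mathbb Z^d$, be independent and uniform on the unit disc of $\mathbb C$, and set
\[
G(\x)=g(\x)+\delta\sum_{\mathbf l}\zeta_{\mathbf l}\,\varphi(\x/h-\mathbf l).
\]
Then $|G-g|\le2^d\delta$ and $\|G\|_\beta\le C$. Take a constant $\epsilon>0$ such that $\|\epsilon G\|_\beta\le\min(L,1/4)$ always. Given $\X=\x$, let $\Theta$ have the cardioid density
\[
(2\pi)^{-1}\{1+2\epsilon\,{\rm Re}[\overline{G(\x)}e^{\ii\theta}]\}.
\]
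Its first trigonometric moment is $\epsilon G(\x)$, so (A2) holds and $m=\arg G$.

\emph{The margin condition.} For $t\ge\delta$, $V_G(t;D)\le V_g((2^d+1)t;D)\le Ct^\alpha$. For each $\x$ there is $\mathbf l(\x)$ with $\varphi(\x/h-\mathbf l(\x))=1$. Given the other coefficients, $G(\x)$ is uniform on a disc of radius $\delta$. Hence, for $t\le\delta$,
\[
{\rm E}\,V_G(t;D)\le(t/\delta)^2\,V_g((2^d+1)\delta;D)\le C(t/\delta)^{2-\alpha}t^\alpha .
\]
Summing over $t=2^{-j}\delta$ and using $\alpha<2$ gives ${\rm E}\sup_{t>0}t^{-\alpha}V_G(t;D)\le C$. So, once $\epsilon$ is fixed, (A3) holds with probability at least $3/4$ for $M\ge M_0$.

\emph{The error at a point.} Fix $\x$ and an estimator $\hat m$. Put $R=|g(\x)|+2^d\delta$ and $\vartheta=\delta/(8R)$, so that $\vartheta^2\asymp\min\{1,\delta^2/|g(\x)|^2\}$. The complex numbers of modulus at most $R$ whose argument is within $\vartheta$ of a given angle lie in a strip of width $2\vartheta R$. Such a strip covers a fraction at most $2\vartheta R/\delta=1/4$ of a disc of radius $\delta$.

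Suppose that the data were generated with $\zeta_{\mathbf l(\x)}$ replaced by $0$. Given the other coefficients, $\hat m(\x)$ would be independent of $G(\x)$, and it would lie within $\vartheta$ of $\arg G(\x)$ with probability at most $1/4$. The cardioid densities are at least $1/(4\pi)$. Bounding the Kullback--Leibler divergence of one observation by its $\chi^2$ divergence, the divergence between the actual and the modified laws of the sample is at most $4n\epsilon^2\delta^2(2h)^d\sup f=C\epsilon^2$. For small $\epsilon$, Pinsker's inequality bounds their total variation distance by $1/4$.

Thus, with the actual data, the angular error at $\x$ exceeds $\vartheta$ with probability at least $1/2$. With probability at least $1/4$, this happens and (A3) holds as well. Integration over $\x\in E$ gives ${\rm R}_n(\hat m;E)\ge cJ_n(g;E)$.
\end{proof}

\subsection*{Stability}

Two known results are used.

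\begin{enumerate}
\item[(F1)] If a real function $u$ on an interval satisfies $|u^{(k)}|\ge c>0$, with $k\ge1$, then $\{|u|\le t\}$ has measure at most $C_k(t/c)^{1/k}$ \citep[see][]{CCW}.
\item[(F2)] Let $F_j$ and $F$ be real polynomials in two variables, of bounded degree, with $F_j\to F$ coefficientwise. If $\sigma>0$ and $|F|^{-\sigma}$ is integrable near the origin, then so is $|F_j|^{-\sigma}$ for all large $j$. This is a special case of the stability theorem for analytic functions of two variables \citep{Kar,PSS}.
\end{enumerate}

From now on, functions are complex-valued. Write $g_j\to g$ \emph{near} a compact set if, on some neighbourhood of it, the $g_j$ are bounded in $C^\beta$ and converge uniformly to $g$. By the Arzel\`a--Ascoli theorem, the derivatives up to order $p$ then converge locally uniformly. For a positive function $\omega$, call $g$ \emph{$\omega$-stable at} $\z$ if
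\[
V_{g_j}(t_j;U_j)=O(\omega(t_j))
\]
whenever $g_j\to g$ near $\z$, $t_j>0$, and the $U_j$ are balls centred at $\z$ with radii tending to $0$. This is trivially true if $g(\z)\ne0$. The \emph{order} of $g$ at $\z$ is the least order of a derivative that does not vanish there.

\begin{lemma}\label{basic}
{\rm(a)} If $g$ is $\omega$-stable at each point of a compact set $E$ and $g_j\to g$ near $E$, then
\[
\limsup_j\ \sup_{t>0}V_{g_j}(t;E)/\omega(t)<\infty .
\]
{\rm(b)} If $g$ has order at most $k$ at $\z$, with $1\le k\le p$, then $g$ is $t^{1/k}$-stable at $\z$.
\end{lemma}

\begin{proof}
(a) Each $\z\in E$ is the centre of a ball for which the conclusion holds. Otherwise, a diagonal subsequence on shrinking balls would contradict stability. Finitely many such balls cover $E$.

(b) Suppose the order is $k'\ge1$. Some directional derivative of order $k'$ of the real or imaginary part of $g$ is nonzero at $\z$. For large $j$, the same derivative of $g_j$ is bounded away from zero on a fixed ball. Apply (F1) on the lines in that direction.
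\end{proof}

\subsection*{The planar case with $\alpha<1$}

In this part $d=2$, $\alpha\in(0,1)\setminus\cS_2$, $k=\lfloor1/\alpha\rfloor$, and $\omega$ is given by (\ref{omega}). Since $\alpha\notin\cS_2$, a number $0<\gamma<\beta$ can be fixed with
\begin{equation}\label{gap}
\frac1{k+1}+\frac1\gamma<\alpha<\alpha^*\le\frac1k .
\end{equation}
This forces $\gamma>k(k+1)$. In particular, $2/\gamma<\alpha$ and $k\le p$.

Let $g$ be of class $C^\beta$ near a zero, and translate that zero to the origin of the $(x,y)$-plane. A \emph{chart} is a coordinate system $(\xi,\eta)=(x-\phi(y),y)$ or $(\xi,\eta)=(y-\phi(x),x)$, where $\phi$ is a real polynomial with $\phi(0)=0$. Charts preserve area. A pair $w=(w_1,w_2)$ with $w_1\ge w_2\ge1/\gamma$ is \emph{admissible} in a chart if
\begin{equation}\label{adm}
|g|\le C(|\xi|^{1/w_1}+|\eta|^{1/w_2})\quad\mbox{near the origin.}
\end{equation}
In that case, for every neighbourhood $U$ of the origin and all small $t$,
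\begin{equation}\label{box}
V_g(t;U)\ge ct^{w_1+w_2}.
\end{equation}

The \emph{weight} of $\xi^a\eta^b$ is $aw_1+bw_2$. At the point $(r^{w_1}\xi,r^{w_2}\eta)$, the remainder of the Taylor expansion of degree $p$ is $O(r^{\beta w_2})=o(r)$. So (\ref{adm}) holds exactly when all monomials of the Taylor polynomial have weight at least $1$. The pair $(1,1)$ is always admissible.

Over all charts and admissible pairs, minimize $\lambda=w_1+w_2$ and, among the minimizers, maximize $w_2$. The result is called the \emph{optimal pair}, and any chart in which it is admissible is called optimal. Only finitely many sets of Taylor monomials are possible, and each gives a linear program with a unique solution to this two-step problem. Hence the optimal pair exists and belongs to a finite set $\mathcal W$ that depends only on $\beta$ and $\gamma$. In an optimal chart, the \emph{principal part} $P$ is the sum of the Taylor terms of weight $1$. The next lemma is a truncated version of Varchenko's description of adapted coordinates.

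\begin{lemma}\label{chart}
Let $w$ be the optimal pair, $\lambda=w_1+w_2$, and $P$ the principal part in an optimal chart.
\begin{enumerate}
\item[{\rm(a)}] If $w_1>w_2$, then $P$ has a monomial $\xi^a\eta^b$ with $a>b$, and therefore with $b<1/\lambda$.
\item[{\rm(b)}] If $w_2>1/\gamma$, then $\lambda\in\cT$, and $P$ has order at most $1/\lambda$ at every point other than the origin.
\item[{\rm(c)}] If $\lambda\ge\alpha$, then $\lambda\ge\alpha^*$, and $P$ has order at most $k$ at every point other than the origin.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise $(w_1-\epsilon,w_2+\epsilon)$ would be admissible for small $\epsilon>0$, against the maximality of $w_2$.

(b) In every optimal chart, the principal part has a monomial with $a\le b$, and therefore with $a\le1/\lambda$. Otherwise $(w_1+\epsilon-\epsilon^2,w_2-\epsilon)$ would be admissible, against the minimality of $\lambda$. If $w_1=w_2$ or $a=b$, then $\lambda=2/N$ with $N=a+b$, which belongs to $\cT$ through the points $(N,0)$ and $(0,N)$. Otherwise $\lambda\in\cT$ by (a).

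Let $(\xi_0,\eta_0)\ne(0,0)$. Distinct monomials of $P$ differ in both exponents. There are three cases.

If $\xi_0=0$, the monomial just found shows that $P(\cdot,\eta_0)$ has order at most $1/\lambda$ at $0$.

If $\eta_0=0$ and $w_1>w_2$, the same argument applies with the monomial in (a). If $\eta_0=0$ and $w_1=w_2$, then (\ref{adm}) does not depend on the chart, and $P$ is the leading homogeneous form of $g$. A chart with $\eta$ as its first coordinate reduces this to the first case.

Suppose $\xi_0\eta_0\ne0$, and write $w_1/w_2=\mu_1/\mu_2$ in lowest terms if this ratio is rational. (If it is irrational, $P$ is a monomial and does not vanish at the point.) If $\mu_2=1$, replace $\xi$ by $\xi-\xi_0(\eta/\eta_0)^{\mu_1}$. This gives another optimal chart, in which the principal part is the same function and the point has first coordinate $0$. If $\mu_2\ge2$, the exponents of $\xi$ in $P$ are congruent modulo $\mu_2$. So $P(\xi,\eta_0)=\xi^{a_0}R(\xi^{\mu_2})$ for a nonzero polynomial $R$, and its order at $\xi_0$ is at most $\deg R\le1/(2w_1)\le1/\lambda$.

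(c) If $w_2>1/\gamma$, both claims follow from (b), because $\cT\subseteq\cS_2$ and $1/\lambda<k+1$. Let $w_2=1/\gamma$. By (\ref{gap}), $w_1>1/(k+1)>w_2$, so $P$ has degree at most $k$ in $\xi$. The monomial in (a) and identity (\ref{line}) give $\lambda\ge1/a\ge1/k\ge\alpha^*$. For $\eta_0\ne0$, $P(\cdot,\eta_0)$ is a nonzero polynomial of degree at most $k$. For $\eta_0=0$, the order is at most $b<k$.
\end{proof}

Now take an optimal chart as the coordinates $(x,y)$, and assume $\lambda\ge\alpha$. Define
\[
\Delta_r(x,y)=(r^{w_1}x,r^{w_2}y),\qquad F^{[r]}=r^{-1}F\circ\Delta_r,
\]
\[
\rho(F)=\max_{aw_1+bw_2<1}|\partial_x^a\partial_y^bF(0)|^{1/(1-aw_1-bw_2)} .
\]
Then $\rho(F^{[r]})=\rho(F)/r$, and $\rho(F)=0$ exactly when $F$ satisfies (\ref{adm}) in these coordinates. Let $\cG$ be the group of maps $(x,y)\mapsto(x+\phi(y),y+y_0)$, where $y_0\in\mathbb R$ and $\phi$ is a real polynomial of degree less than $w_1/w_2$. It contains the translations. Order $\mathcal W$ by writing $u\succ w$ if $u_1+u_2>w_1+w_2$, or if these sums are equal and $u_2<w_2$.

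\begin{lemma}\label{deform}
Let $Q$ be the sum of $P$ and of monomials of weight less than $1$. Suppose that $\rho(Q\circ\Psi)>0$ for all $\Psi\in\cG$. Then the optimal pair $u$ of $Q$ at any of its zeros satisfies $u\succ w$.
\end{lemma}

\begin{proof}
Translations preserve the hypotheses, so let the zero be the origin. Put $\lambda'=u_1+u_2$, and let $(\xi,\eta)$ be an optimal chart for $Q$. For a polynomial $F$, let $v(F)$ be the least $u$-weight of its monomials in $(\xi,\eta)$. Then $v(F_1F_2)=v(F_1)+v(F_2)$, $v(Q)\ge1$ and $u_2\le v(y)\le u_1$.

\emph{Step 1: an inequality for $w_1>w_2$.} Since the chart has Jacobian $\pm1$,
\[
\partial_xF=\pm(\partial_\xi F\,\partial_\eta y-\partial_\eta F\,\partial_\xi y),\qquad\mbox{so}\qquad v(\partial_xF)\ge v(F)-[\lambda'-v(y)].
\]
Let $x^ay^b$ be a monomial of $Q$ with the least possible $b$. By Lemma \ref{chart}(a), $b<1/\lambda$. Hence $\bar a=(1-bw_2)/w_1$ satisfies $\bar a>b$. Also $a\le\bar a$, because the monomial has $w$-weight at most $1$. Now $\partial_x^aQ$ is $y^b$ times a polynomial that does not vanish at the origin. Therefore
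\[
b\,v(y)=v(\partial_x^aQ)\ge1-\bar a[\lambda'-v(y)].
\]
Using $1=\bar aw_1+bw_2$, this becomes
\begin{equation}\label{key}
(\bar a-b)[v(y)-w_2]\le\bar a(\lambda'-\lambda).
\end{equation}

\emph{Step 2: $\lambda'\ge\lambda$.} If $w_2=1/\gamma$, then $w_1>w_2$ because $\lambda\ge\alpha>2/\gamma$. Moreover $v(y)\ge u_2\ge w_2$, so (\ref{key}) gives the claim.

Let $w_2>1/\gamma$ and $0<\sigma<\lambda$. By Lemma \ref{chart}(b) and (F1), $|P|^{-\sigma}$ is locally integrable away from the origin. It is also integrable near the origin, because $P\circ\Delta_r=rP$ and $\Delta_r$ multiplies areas by $r^\lambda$. As $r\to\infty$, $|Q^{[r]}|^2\to|P|^2$ coefficientwise. By (F2), $|Q^{[r]}|^{-\sigma}$ is integrable near the origin for some $r$, and hence so is $|Q|^{-\sigma}$. By (\ref{box}), $\sigma\le\lambda'$. Let $\sigma\uparrow\lambda$.

\emph{Step 3: the case $\lambda'=\lambda$.} If $w_1=w_2$, then $u_2\le\lambda/2=w_2$. Equality would give $u=w$. Since (\ref{adm}) is then independent of the chart, this would give $\rho(Q)=0$, which is excluded.

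If $w_1>w_2$, then (\ref{key}) gives $u_2\le v(y)\le w_2$. Suppose that $u_2=w_2$, so that $u=w$ and $v(y)=w_2$. Then, near the origin,
\begin{equation}\label{graph}
|Q|\le C(|x-\chi(y)|^{1/w_1}+|y|^{1/w_2})
\end{equation}
for some real analytic $\chi$. This is immediate if the chart is $(x-\phi(y),y)$. If it is $(y-\phi(x),x)$, then $y=\xi+\phi(\eta)$, and $v(y)=w_2<w_1$ forces $\phi'(0)\ne0$. With $\chi$ the local inverse of $\phi$, one has $|\xi|\asymp|x-\chi(y)|$ and $|\eta|\le C(|y|+|\xi|)$, which gives (\ref{graph}).

Inequality (\ref{graph}) remains true when the terms of $\chi$ of degree at least $w_1/w_2$ are dropped. So $\rho(Q\circ\Psi)=0$ for some $\Psi\in\cG$, which is excluded. Hence $u_2<w_2$.
\end{proof}

\begin{lemma}\label{plane}
If the optimal pair $w$ of $g$ at a zero satisfies $w_1+w_2\ge\alpha$, then $g$ is $\omega$-stable at that zero.
\end{lemma}

\begin{proof}
Use descending induction on the finite ordered set $\mathcal W$. Thus the lemma is assumed for all functions and zeros whose optimal pair is $\succ w$. Stability is invariant under charts, so work in an optimal chart. By Lemma \ref{chart}(c), $\lambda\ge\alpha^*$.

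Suppose that $g_j\to g$ near the origin and $V_{g_j}(t_j;U_j)/\omega(t_j)\to\infty$ for some shrinking balls $U_j$. Then $t_j\to0$ and $\rho(g_j)\to\rho(g)=0$.

\emph{Step 1: recentring.} This is a point selection argument of the kind usual in blow-up analysis. Let $|\Psi|$ be the largest modulus of $y_0$ and of the coefficients of $\phi$, for $\Psi\in\cG$. Since $\deg\phi<w_1/w_2$, there is $\kappa>0$ with $|\Delta_r\Psi\Delta_r^{-1}|\le r^\kappa|\Psi|$ for $r\le1$. Choose $R_j\to\infty$ with $R_j\rho(g_j)^\kappa\to0$.

Start from $F=g_j$ and repeat the following step, with $r=\rho(F)$. If $r>t_j$ and some $\Psi\in\cG$ with $|\Psi|\le R_j$ has $\rho(F^{[r]}\circ\Psi)\le1/2$, replace $F$ by $F\circ\Delta_r\Psi\Delta_r^{-1}$. Otherwise stop.

Each replacement at least halves $\rho(F)$, so the procedure stops at some $F_j=g_j\circ\Phi_j$ with $\Phi_j\in\cG$. The sizes of the maps used add up to $O(R_j\rho(g_j)^\kappa)$, so $\Phi_j$ tends to the identity. Hence $F_j\to g$ near the origin, and $\rho_j=\max\{\rho(F_j),t_j\}\to0$.

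Let $B_r=\Delta_r([-1,1]^2)$, which has area $4r^\lambda$. The maps $\Phi_j$ preserve area, and $\Phi_j^{-1}(U_j)\subseteq B_{s_j}$ for some $s_j\to0$. A contradiction will follow from showing that $V_{F_j}(t_j;B_{s_j})=O(\omega(t_j))$ along a subsequence.

\emph{Step 2: rescaled limits.} Let $\rho_j\le r_j\to0$. Passing from $F_j$ to $F_j^{[r_j]}$ multiplies a Taylor coefficient of weight $\tau$ by $r_j^{\tau-1}$. After rescaling, the terms with $\tau>1$ tend to $0$, those with $\tau=1$ tend to $P$, and those with $\tau<1$ have coefficients at most $(\rho_j/r_j)^{1-\tau}$. On any fixed ball, the Taylor remainder has $C^\beta$ norm $O(r_j^{\beta w_2-1})$, which tends to $0$ because $w_2\ge1/\gamma>1/\beta$.

So, along a subsequence, $F_j^{[r_j]}$ converges near every compact set to the sum of $P$ and of terms of weight less than $1$. The limit is $P$ if $r_j/\rho_j\to\infty$.

\emph{Step 3: the outer shells.} Let $\Sigma$ be the closure of $B_1\setminus B_{1/2}$. By Lemmas \ref{chart}(c) and \ref{basic}(b), $P$ is $t^{1/k}$-stable on $\Sigma$. There is therefore $\Lambda\ge1$ such that, for large $j$,
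\[
V_{F_j^{[r]}}(t;\Sigma)\le\Lambda t^{1/k}\qquad\mbox{for all }t>0\mbox{ and }\Lambda\rho_j\le r\le s_j .
\]
Indeed, if there were no such $\Lambda$, a subsequence with $r_j/\rho_j\to\infty$ would contradict Step 2 and Lemma \ref{basic}(a).

For these $r$, the shell $B_r\setminus B_{r/2}$ contributes at most
\[
\Lambda r^\lambda(t_j/r)^{1/k}\le\Lambda t_j^{\alpha^*}(t_j/r)^{1/k-\alpha^*}.
\]
Sum over $r=2^{-i}s_j\ge\Lambda\rho_j$, all of which lie in $[t_j,1]$. The sum is geometric if $\alpha^*<1/k$, and it has $O(\log(1/t_j))$ equal terms if $\alpha^*=1/k$. In both cases it is $O(\omega(t_j))$.

\emph{Step 4: the core.} What remains of $B_{s_j}$ lies in $B_{\Lambda\rho_j}$. If $\rho_j=t_j$ along a subsequence, this box has area $O(t_j^\lambda)=O(\omega(t_j))$.

Otherwise $\rho_j=\rho(F_j)>t_j$ for large $j$. By Step 2, along a subsequence, $F_j^{[\rho_j]}\to Q$, where $Q$ is the sum of $P$ and of terms of lower weight. The stopping rule and $R_j\to\infty$ give $\rho(Q\circ\Psi)\ge1/2$ for every $\Psi\in\cG$. By Lemma \ref{deform} and the induction hypothesis, $Q$ is $\omega$-stable at every point. Lemma \ref{basic}(a), applied on $B_\Lambda$, yields
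\[
V_{F_j}(t_j;B_{\Lambda\rho_j})\le C\rho_j^\lambda\,\omega(t_j/\rho_j)\le C\omega(t_j),
\]
since $\lambda\ge\alpha^*$ and $\rho_j\le1$. Together with Step 3, this is the required contradiction.
\end{proof}

\subsection*{Conclusion of the proofs}

\begin{proof}[Proof of Theorem \ref{th:gap}]
The following local statement is proved first. If $g$ is of class $C^\beta$ on a neighbourhood $U$ of $\z$ and $V_g(t;U)=O(t^\alpha)$, then $g$ is $\omega$-stable at $\z$. It may be assumed that $g(\z)=0$.

\emph{Case $d=1$.} Here $\alpha>1/\beta$, so $k=\lfloor1/\alpha\rfloor\le p$. If all derivatives up to order $k$ vanished at $z$, then $|g(x)|\le C|x-z|^{\min(k+1,\beta)}$. This would give $\alpha\le1/\min(k+1,\beta)$, which is false. So $g$ has order at most $k$. If $\alpha>1$, this shows that there is no zero. If $\alpha<1$, then $\alpha^*=1/k$ and Lemma \ref{basic}(b) applies.

\emph{Case $d=2$, $\alpha<1$.} By (\ref{box}), the optimal pair has $w_1+w_2\ge\alpha$, and Lemma \ref{plane} applies.

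\emph{Case $d=2$, $\alpha>1$, and case $d=3$.} By Remark \ref{rem:S} and the definition of $\cS_3$, the number $\alpha-1$ lies in $(0,1)\setminus\cS_{d-1}$, and it is rounded up to $\alpha^*-1$ in dimension $d-1$. Moreover $\alpha>d/\min(2,\beta)$. For $d=2$ this follows from $\alpha>1+1/\beta$. For $d=3$ one has $\alpha>3/2$, and $\beta>2$ since otherwise $\cS_3=(0,2]$.

If $\nabla g(\z)=0$, then $|g(\x)|\le C\|\x-\z\|^{\min(2,\beta)}$, which contradicts this bound on $\alpha$. So, after permuting coordinates and multiplying $g$ by $\ii$ if necessary, $\partial_1{\rm Re}\,g(\z)\ne0$.

Write $\x=(x_1,\y)$ and let $g_j\to g$ near $\z$. By the implicit function theorem, in a fixed box around $\z$ and for large $j$, the zero set of ${\rm Re}\,g_j$ is a graph $x_1=\chi_j(\y)$. The $\chi_j$ are bounded in $C^\beta$ and converge to the corresponding function $\chi$ for $g$. Put $\psi_j(\y)={\rm Im}\,g_j(\chi_j(\y),\y)$, and define $\psi$ likewise. Then $\psi_j\to\psi$ near the projection of $\z$ and, uniformly in $j$,
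\[
|g_j(\x)|\asymp|x_1-\chi_j(\y)|+|\psi_j(\y)|,
\]
with the same relation for $g$. By Fubini's theorem, the sublevel sets of $\psi$ have measure $O(t^{\alpha-1})$ near that point. The cases already treated show that $\psi$ is stable there for the function $\omega(t)/t$. A second application of Fubini's theorem shows that $g$ is $\omega$-stable at $\z$.

To pass to the theorem, note that (A1)--(A3) place $g$ in the set of functions with $\|g\|_\beta\le L$ and $V_g(t;D)\le Mt^\alpha/\inf f$ for all $t$. This set is compact for uniform convergence. If the bound failed, there would be a sequence $g_j\to g$ in it with $\sup_tV_{g_j}(t;D_0)/\omega(t)\to\infty$. But $D_0$ lies in the interior of $D$, so $g$ is $\omega$-stable on $D_0$, against Lemma \ref{basic}(a). For $d=1$ and $\alpha>1$, no function of this compact set vanishes on $D_0$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ex}]
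All four families are bounded in $C^\beta$ for $0\le r\le1$, and only levels $t\le1$ need to be checked. Case (i) is immediate.

(ii) Take $r=\delta^\lambda$. The function vanishes for $|x_1|\le r$, and $V_g(t;D)\le C(r+t^{1/\beta})\le Ct^\lambda$ for $\delta\le t\le1$.

(iii) Let $a>b$ and $a'<b'$, so that $b,a'<1/\lambda<a,b'$. Then $g=x_1^{a'}x_2^b(x_1^{a-a'}+x_2^{b'-b})$ has order at most $k=\max(1,a',b)<1/\lambda$ away from the origin of the $(x_1,x_2)$-plane. Define $\Delta_s$ and $B_s$ as above, with the weights of the line through the two lattice points. Then $g\circ\Delta_s=sg$. By (F1), the shell $B_s\setminus B_{s/2}$ contributes at most $Cs^\lambda(t/s)^{1/k}$ to the sublevel set. Summing over $s=2^it$, $i\ge1$, and adding the area of $B_t$ gives $V_g(t;D)\le Ct^\lambda$. The lower bound holds because $|g|\le2\delta$ on $B_\delta$.

(iv) For $r\le1/2$, and for both $E=D$ and $E=D_0$, the volume of a spherical shell gives
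\[
V_g(t;E)\asymp t^{1/k}r^{q-2}+t^{q/(2k)}.
\]
Choose $r$ with $(2r)^{q-2}=\delta^{\lambda-1/k}$. The right-hand side is then at most $Ct^\lambda$ for $\delta\le t\le1$, and at least $c\delta^\lambda$ at $t=\delta$.

Suppose that real functions $g_1$ and $g_2$ of disjoint sets of variables attain $\lambda_1$ and $\lambda_2$. Then $g_1+\ii g_2$ attains $\lambda_1+\lambda_2$, because its modulus is comparable to $\max(|g_1|,|g_2|)$. So does $g_1+g_2$ if both are nonnegative. The last claim is now checked in each dimension.

For $d=1$, use (i) and (ii).

For $d=2$, the intervals come from (i) and from $x_1^k+\ii(|x_2|-r)_+^\beta$. The set $\cT\cap(0,1)$ comes from (iii), and the values $1+1/k$ come from $x_1+\ii x_2^k$.

For $d\ge4$, use (iv) with $q=4$, since the intervals $[1/k,2/k]$ cover $(0,2]$.

For $d=3$, (iv) with $q=3$ covers $(0,3/4]\cup[1,3/2]$. Each $\lambda\in\cS_2\cap(1/2,1)$ belongs to $\cT$ or to $(1/2,1/2+1/\beta]$. It is thus attained by a real function $\psi(x_1,x_2)$, namely (iii) or $x_1^2+(|x_2|-r)_+^\beta$. Then $\psi+\ii x_3$ attains $1+\lambda$. Finally, adding $\ii(|x_3|-r)_+^\beta$ to $x_1^2+x_2^4$ and to $x_1^2+x_2^3$ gives the intervals $(3/4,3/4+1/\beta]$ and $(5/6,5/6+1/\beta]$. These cover $(3/4,1)$ when $\beta\le6$.
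\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For the upper bound, insert in (\ref{J}) the bound (A3) if $\alpha\in\cS_d$, and Theorem \ref{th:gap} otherwise. When $\alpha^*<2$, the result has the order of the bound on $V_g(\delta_n;D_0)$. When $\alpha^*=2$, the integral adds one logarithm if $d\in\{2,3\}$, and none if $d=1$, where $\ell$ is bounded below. In all cases $J_n(g;D_0)\le C\delta_n^{\alpha^*}(\log n)^\nu$, and Proposition \ref{up} applies.

For the lower bound, use Proposition \ref{low}. If $\alpha^*<2$ and $\nu=0$, take $g$ from Proposition \ref{ex}, with $\lambda=\alpha^*\ge\alpha$ and $\delta=\delta_n$. It satisfies the hypotheses of Proposition \ref{low}, and $J_n(g;D_0)\ge cV_g(C\delta_n;D_0)\ge c\delta_n^{\alpha^*}$. In the remaining cases $\alpha<\alpha^*$, and the following fixed functions are used:
\[
\begin{array}{llll}
d=1,&\alpha^*=2:&g=1,&V_g=0,\\
d=2,&\alpha^*=1/k:&g=(x_1x_2)^k,&V_g\asymp t^{1/k}\log(1/t),\\
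d=2,&\alpha^*=2:&g=x_1+\ii x_2,&V_g\asymp t^2,\\
d=3,&\alpha^*=2:&g=x_1x_2+\ii x_3,\quad&V_g\asymp t^2\log(1/t).
\end{array}
\]
These orders hold for $t\le1/2$, on both $D$ and $D_0$. Each $V_g$ is $O(t^\alpha)$, and (\ref{J}) gives $J_n(g;D_0)\asymp\delta_n^{\alpha^*}(\log n)^\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bd}]
The upper bound follows from Proposition \ref{up}, (A3) and (\ref{J}). For the lower bound, choose an integer $k$ with $1/k\le\alpha\le2/k$, and let $g=(x_1+x_2+4-r)^k$ with $r=\delta_n^{\alpha-1/k}$. For $t\le1$, $V_g(t;D)\asymp rt^{1/k}+t^{2/k}$. This is at most $Ct^\alpha$ for $\delta_n\le t\le1$, and at least $c\delta_n^\alpha$ at $t=\delta_n$. Proposition \ref{low} with $E=D$ completes the proof.
\end{proof}

\end{document}
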